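# Accelerating preconditioned ADMM beyond the $1/k$ rate via smoothed reflection mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the iteration complexity of the preconditioned alternating direction method of multipliers (pADMM) for two-block convex optimization. Sun, Yuan, Zhang, and Zhao proved nonergodic $O(1/k)$ and $o(1/k)$ rates for the Karush–Kuhn–Tucker (KKT) residual and the objective gap. Under the same assumptions, we replace the factor $1/(k+1)$ in their bounds by $\min\{1/(k+1),\,3\exp(-c_0k/\sqrt m)\}$, where $m$ is the rank of the preconditioner and $c_0$ is an absolute constant. No error bound, interior point, or barrier function is needed. The method updates a matrix penalty from the mean Jacobian of a reflected proximal mapping. If the second block is separable, the method is deterministic, the penalty is diagonal, and an iteration solves seven subproblems. In general, an iteration uses a parallel batch of random subproblems, and the bounds hold with high probability. A lower bound shows that the exponent in the general case is optimal up to a factor $O(\sqrt{\log m})$.

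## 1. Introduction

We consider the problem
$$\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ \{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}.\tag{1.1}$$
Here $\mathbb X,\mathbb Y,\mathbb Z$ are finite-dimensional Euclidean spaces, $f_1,f_2$ are proper closed convex functions, $B_1,B_2$ are linear operators into $\mathbb X$, and $c\in\mathbb X$. For $\sigma>0$, put
$$L_\sigma(y,z;x)=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\tfrac\sigma2\|B_1y+B_2z-c\|^2 .$$
Given self-adjoint positive semidefinite operators $\mathcal T_1,\mathcal T_2$, one *sweep* of the pADMM maps $w=(y,z,x)$ to $\widehat{\mathcal T}w=(\bar y,\bar z,\bar x)$, where
$$\begin{aligned}
\bar z&=\arg\min\ \{L_\sigma(y,\cdot\,;x)+\tfrac12\|\cdot-z\|_{\mathcal T_2}^2\},\\
\bar x&=x+\sigma(B_1y+B_2\bar z-c),\\
\bar y&=\arg\min\ \{L_\sigma(\cdot,\bar z;\bar x)+\tfrac12\|\cdot-y\|_{\mathcal T_1}^2\}.
\end{aligned}\tag{1.2}$$
This is a degenerate proximal point step with preconditioner $\mathcal M=\mathcal C\mathcal C^*$, where
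$$\mathcal C^*w=\big(\sqrt\sigma B_1y+x/\sqrt\sigma,\ \sqrt{\mathcal T_1}\,y,\ \sqrt{\mathcal T_2}\,z\big).$$
We write $m=\operatorname{rank}\mathcal M=\dim\mathbb X+\operatorname{rank}\mathcal T_1+\operatorname{rank}\mathcal T_2$. For an initial point $w^0$ and a KKT point $w^*=(y^*,z^*,x^*)$, let $R_0=\|w^0-w^*\|_{\mathcal M}$. Accuracy is measured by
$$\mathcal R(w)=\big(y-\operatorname{Prox}_{f_1}(y-B_1^*x),\ z-\operatorname{Prox}_{f_2}(z-B_2^*x),\ c-B_1y-B_2z\big)$$
and by $h(y,z)=f_1(y)+f_2(z)-f_1(y^*)-f_2(z^*)$.

Sun et al. [16, Theorem 3.7] applied the Halpern iteration to (1.2). With the best relaxation factor, their bounds read
$$\|\mathcal R(\bar w^k)\|\le\Big(\frac{\sigma\|B_1^*\|+1}{\sqrt\sigma}+\|\sqrt{\mathcal T_1}\|+\|\sqrt{\mathcal T_2}\|\Big)R_0\theta_k,\tag{1.3}$$
$$-\frac{\|x^*\|}{\sqrt\sigma}R_0\theta_k\le h(\bar y^k,\bar z^k)\le\Big(3R_0+\frac{\|x^*\|}{\sqrt\sigma}\Big)R_0\theta_k,\tag{1.4}$$
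with $\theta_k=1/(k+1)$. They also obtained $o(1/k)$ rates from the fast Krasnosel'skiĭ–Mann iteration. Later work covers more flexible parameters [2], majorized subproblems [22], and inexact solutions [20]. Chen et al. [5] showed that the Halpern scheme has the exact minimax KKT residual among deterministic linear-span methods built on a fixed linearized ADMM mapping; see also [13]. In that model, neither the rate nor its constant can be improved.

There are two established routes to geometric convergence. The first assumes an error bound, as in [6], and gives a rate that depends on its constant. The second gives rates governed by the dimension. Cutting-plane methods take order $m\log(1/\varepsilon)$ sequential steps [11]. Interior-point methods take order $\sqrt\nu\log(1/\varepsilon)$ steps when a $\nu$-self-concordant barrier can be evaluated [12]. The result closest to ours is the proximal path-following method of Tran-Dinh et al. [17]. It treats one function through variable metric proximal steps, but needs a barrier and an interior point for the remaining constraint. We access both functions only through ADMM subproblems.

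Several of our ingredients have precedents. Vector approximate message passing is a Peaceman–Rachford scheme whose penalties are set from averaged Jacobians [15, 8]. Smoothing a projection by convolution is used in [4], and Xu and Burke [19] obtained a polynomial method for monotone linear complementarity problems by rescaling a smoothing method. Recent work treats multi-parameter penalty adaptation for quadratic programs [21] and the links between splitting and interior-point methods [14]. Our lower bound adapts the hidden random directions of [10, 18] and the wall construction of [3].

Our contributions are the following.

1. For the sum of two arbitrary maximal monotone operators on $\mathbb R^m$, we give a splitting method that reaches relative residual $\varepsilon$ in $O(\sqrt m\log(1/\varepsilon))$ iterations. It uses variable metric resolvents and needs no knowledge of the distance to a solution.
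2. Under the assumptions of [16], we prove (1.3) and (1.4) with
$$\theta_k=\min\Big\{\frac1{k+1},\ 3\exp\Big(-\frac{c_0k}{\sqrt m}\Big)\Big\},\qquad c_0=2\cdot10^{-7}.\tag{1.5}$$
An iteration solves three $y$-subproblems. It solves four $z$-subproblems in the separable case, and a parallel batch of polynomial size in general.
3. We show that, for $k\le m/4$, no method using polynomial batches of such subproblems can improve the exponent for the KKT residual by more than a factor $O(\sqrt{\log m})$. Without separability, deterministic methods with bounded batches cannot beat $1/k$ until $k$ is of order $m$.

These are iteration complexity results. A subproblem with a matrix penalty can cost more than those in (1.2), particularly when $\mathcal T_1,\mathcal T_2$ were chosen to linearize. We have not optimized the constants.

Section 2 develops the method for monotone operators, and Section 3 applies it to the pADMM. Section 4 proves the lower bound, and Section 5 concludes.

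## 2. Acceleration of the Peaceman–Rachford splitting method

We first describe the splitting in changing coordinates. We then analyze a centering step and present the accelerated method.

### 2.1. The splitting in changing coordinates

Let $\mathcal A_1,\mathcal A_2$ be maximal monotone operators on $\mathbb R^m$. The reflections
$$\psi=2(I+\mathcal A_1)^{-1}-I,\qquad\phi=2(I+\mathcal A_2)^{-1}-I$$
are nonexpansive, and $0\in\mathcal A_1a+\mathcal A_2a$ is solvable exactly when $\psi\circ\phi$ has a fixed point. Throughout this section, $u^*$ is such a fixed point, $u^0$ is the initial point, and
$$R_0=\|u^0-u^*\|,\qquad\operatorname{res}(u)=\tfrac12\|u-\psi(\phi(u))\|.$$
Note that $\operatorname{res}(u^0)\le R_0$.

Put $t^0=\phi(u^0)$ and $\phi_\lambda=\lambda t^0+(1-\lambda)\phi$ for $\lambda\in(0,1]$. On $\mathbb R^m\times\mathbb R^m$, define
$$G=\{(\psi(t),t):t\in\mathbb R^m\},\qquad G_\lambda=\operatorname{gph}\phi_\lambda,\qquad q(s,t)=\|s\|^2-\|t\|^2 .$$
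Nonexpansiveness and the inequality $(1-\lambda)^2\le(1-\lambda)/(1+\lambda)$ give
$$q(p-p')\le0\quad(p,p'\in G),\qquad q(p-p')\ge\lambda\|p-p'\|^2\quad(p,p'\in G_\lambda).\tag{2.1}$$

A *frame* is a block matrix $\Lambda=(\Lambda_{ij})_{i,j=1,2}$ that preserves $q$. With $J=\operatorname{Diag}(I,-I)$, this means $\Lambda^\top J\Lambda=J$, or equivalently $\Lambda J\Lambda^\top=J$. Frames form a group, and $\|\Lambda^{-1}\|=\|\Lambda\|$. For every $m\times m$ matrix $D$, a singular value decomposition shows that
$$H(D)=\begin{bmatrix}(I+D^\top D)^{1/2}&-D^\top\\-D&(I+DD^\top)^{1/2}\end{bmatrix}$$
is a frame. The next lemma identifies a change of frame with a change of penalty.

**Lemma 2.1.** *Let $\Lambda$ be a frame and $v\in\mathbb R^m$.*

*(a) Exactly one $p\in G_\lambda$ satisfies $(\Lambda p)_1=v$. It is obtained from one evaluation of $(\Sigma+\mathcal A_2)^{-1}$, where $\Sigma=(I-Q)^{-1}(I+Q)$ and $Q=(1-\lambda)\Lambda_{11}^{-1}\Lambda_{12}$.*

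*(b) Exactly one $p\in G$ satisfies $(\Lambda p)_2=v$. It is obtained from one evaluation of $(\Sigma+\mathcal A_1)^{-1}$, where now $Q=\Lambda_{22}^{-1}\Lambda_{21}$.*

*In both cases $\Sigma+\Sigma^\top\succ0$.*

*Proof.* Since $\Lambda_{11}\Lambda_{11}^\top=I+\Lambda_{12}\Lambda_{12}^\top$, the block $\Lambda_{11}$ is invertible and $\|Q\|<1$. The equation in (a) is
$$s+Q\phi(s)=v',\qquad v'=\Lambda_{11}^{-1}(v-\lambda\Lambda_{12}t^0),$$
which has a unique solution by the contraction principle. Write $s=a+b$ with $b\in\mathcal A_2a$, so that $\phi(s)=a-b$. The equation becomes $\Sigma a+b=(I-Q)^{-1}v'$. Moreover,
$$\langle(I-Q)g,\Sigma(I-Q)g\rangle=\|g\|^2-\|Qg\|^2>0\qquad(g\ne0).$$
Part (b) follows in the same way from $t+Q\psi(t)=\Lambda_{22}^{-1}v$. ∎

Let $p\in G$ and $\eta>0$. By Lemma 2.1 and (2.1), the set $\eta^{-1}\Lambda(G_\lambda-p)$ is the graph of a nonexpansive mapping $\varphi:\mathbb R^m\to\mathbb R^m$. We call $\varphi$ the *local mapping* of $(p,\Lambda,\eta,\lambda)$.

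### 2.2. Smoothed reflections and the centering step

We smooth local mappings by one of two rules. Each comes with a norm $\|\cdot\|_*$ on scalar or vector functions of $\xi$.

* **Rule (G).** The vector $\xi$ is standard Gaussian, and $\|f\|_*=(\mathbb E\|f(\xi)\|^2)^{1/2}$.
* **Rule (U).** The vector $\xi$ is uniform on $[-1,1]^m$, and $\|f\|_*=\max_{\xi\in[-1,1]^m}\|f(\xi)\|$. This rule is used only when $\mathcal A_2$ acts coordinatewise. All $m\times m$ matrices are then diagonal, so all local mappings act coordinatewise.

For a Lipschitz mapping $f$, coordinatewise under (U), define
$$e(f)=\mathbb Ef(\xi),\qquad D(f)=\mathbb E\nabla f(\xi),\qquad f^\perp(\xi)=f(\xi)-e(f)-D(f)\xi .$$
Then $e(f^\perp)=0$ and $D(f^\perp)=0$. Under (G), integration by parts gives $D(f)=\mathbb E[f(\xi)\xi^\top]$, and Bessel's inequality gives
$$\|e(f)\|^2+\|D(f)\|_F^2\le\|f\|_*^2 .\tag{2.2}$$
Under (U), $D(f)=\frac12\operatorname{Diag}(f(\mathbf 1)-f(-\mathbf 1))$, so $\|e(f)\|$ and $\|D(f)\|_F$ are each at most $\|f\|_*$. Under both rules, $\|A\xi\|_*=\|A\|_F$ for a matrix $A$.

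Our proximity measure is the seminorm
$$\Delta(f)=\begin{cases}\big(\tfrac32\|e(f)\|^2+\|D(f)\|_F^2\big)^{1/2}&\text{under (G)},\\[2pt]\max\{\tfrac83\|e(f)\|,\ \|D(f)\|_F\}&\text{under (U)}.\end{cases}$$
It satisfies
$$\max\{\|e(f)\|,\|D(f)\|_F\}\le\Delta(f)\le3\|f\|_* .\tag{2.3}$$
From now on, $\delta=10^{-3}$.

**Lemma 2.2.** *Let $\varphi$ be a local mapping, $e=e(\varphi)$, and $D=D(\varphi)$.*

*(a) For every matrix $A$,*
$$\|A\varphi^\perp\|_*\le\kappa_1\|A\|_F,\qquad\mathbb E\|A\varphi^\perp\|\le\kappa_2\|A\|_F,$$
*where $(\kappa_1,\kappa_2)=(1/\sqrt2,1/\sqrt2)$ under (G) and $(1/2,1/\pi)$ under (U).*

*(b) For every $d$, $\ \|\mathbb E\varphi(\xi+d)-e-Dd\|\le\frac12\|d\|^2$.*

*(c) If $\Delta(\varphi)\le\delta$, then $\|\varphi(\zeta)\|^2\le\|\zeta\|^2+3m$ for every $\zeta$. In particular, $\|(\xi,\varphi(\xi))\|_*\le\sqrt{5m}$.*

*Proof.* (a) Under (G), let $v$ be a unit vector, and let $f_j$ be the Hermite component of degree $j$ of $f=\langle v,\varphi\rangle$. Then $\sum_jj\,\mathbb Ef_j^2=\mathbb E\|\nabla f\|^2\le1$. Hence
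$$\mathbb E\langle v,\varphi^\perp\rangle^2=\sum_{j\ge2}\mathbb Ef_j^2\le\tfrac12 .$$
Summing over the rows of $A$ proves both bounds.

Under (U), the component $f=\varphi_i^\perp$ has mean zero and equal values at $\pm1$. Extend it with period $2$. Since $\mathbb E(f')^2=\operatorname{Var}(\varphi_i')\le1$, Wirtinger's inequality gives $\mathbb Ef^2\le\pi^{-2}$. Integration by parts gives
$$f(s)=\int_0^2\frac{t-1}2\,\big(f'(s+t)+D_{ii}\big)\,dt .$$
As $|f'+D_{ii}|\le1$, we obtain $|f|\le\frac12$. Both bounds follow because $A$ is diagonal.

(b) Let $g(d)=\mathbb E\varphi(\xi+d)$. Under (G), the densities of $\xi$ and $\xi+d$ are at $L^1$ distance at most $\|d\|$. Under (U), the densities of $\xi_i$ and $\xi_i+d_i$ are at $L^1$ distance at most $|d_i|$. Since $\|\nabla\varphi\|\le1$, in both cases $\|\nabla g(d)-D\|\le\|d\|$. Integrating from $0$ to $d$ proves the claim.

(c) Choose $d$ with $\|d\|=\frac12$ in the direction of $\zeta$ (any direction if $\zeta=0$). By (b), $\|g(d)\|\le\frac32\delta+\frac18\le\frac14$. Also,
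$$\|\varphi(\zeta)-g(d)\|^2\le\mathbb E\|\zeta-d-\xi\|^2\le(\|\zeta\|-\tfrac12)^2+m .$$
The triangle inequality therefore gives
$$\|\varphi(\zeta)\|^2\le\tfrac1{16}+\tfrac12\big(\|\zeta\|+\tfrac12+\sqrt m\big)+(\|\zeta\|-\tfrac12)^2+m\le\|\zeta\|^2+3m .\qquad∎$$

The following proposition is the main estimate. One change of frame and one resolvent of $\mathcal A_1$ reduce the proximity bound by a factor that depends on neither the operators nor the dimension.

**Proposition 2.3.** *Let the local mapping $\varphi$ of $(p,\Lambda,\eta,\lambda)$ satisfy $\Delta(\varphi)\le\delta$, and suppose that*
$$\|\hat e-e(\varphi)\|\le\delta^2,\qquad\|\hat D-D(\varphi)\|_F\le\delta^2 .\tag{2.4}$$
*Put $\Lambda^+=H(\hat D)\Lambda$, and let $p^+\in G$ solve $(\Lambda^+(p^+-p))_2=\eta\hat e$. Then the local mapping $\varphi^+$ of $(p^+,\Lambda^+,\eta,\lambda)$ satisfies $\Delta(\varphi^+)\le0.9\,\delta$.*

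*Proof.* Write $e,D$ and $e^+,D^+$ for the means and mean Jacobians of $\varphi$ and $\varphi^+$. Let $\chi$ be the local mapping of $(p,\Lambda^+,\eta,\lambda)$, and write $\Lambda^+(p^+-p)=\eta(d,\hat e)$. By the definition of local mappings and (2.1),
$$\varphi^+(\xi)=\chi(\xi+d)-\hat e,\qquad\|d\|\le\|\hat e\|\le\|e\|+\delta^2 .$$
The diagonal blocks $C_1,C_2$ of $H(\hat D)$ satisfy $\|C_i-I\|_F\le\frac12\|\hat D\|_F^2\le\delta^2$. Since $\operatorname{gph}\chi=H(\hat D)\operatorname{gph}\varphi$,
$$\chi\big(C_1\xi-\hat D^\top\varphi(\xi)\big)=C_2\varphi(\xi)-\hat D\xi .$$
Substitute $\varphi=e+D\xi+\varphi^\perp$ and use the nonexpansiveness of $\chi$. For every vector $d'$, this gives
$$\|\chi(\xi+d')-e-\varphi^\perp(\xi)\|\le\|d'+D^\top\varphi^\perp(\xi)\|+\omega(\xi),\tag{2.5}$$
where
$$\omega=\|(C_1-I)\xi\|+\|(C_2-I)\varphi\|+\|(\hat D-D)\xi\|+\|(\hat D-D)^\top\varphi\|+\|D^\top(e+D\xi)\| .$$
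By Lemma 2.2(a), $\|A\varphi\|_*\le(2\delta+\kappa_1)\|A\|_F\le\|A\|_F$ for every $A$. Thus $\|\omega\|_*\le6\delta^2$.

Taking $d'=0$ in (2.5), we obtain
$$\|e(\chi)-e\|\le\kappa_2\|D\|_F+6\delta^2,\qquad\|D(\chi)\|_F\le\kappa_1\delta+6\delta^2\le\delta .$$
Lemma 2.2(b), applied to $\chi$, then yields
$$\|e^+\|\le\|e(\chi)-\hat e\|+\delta\|d\|+\tfrac12\|d\|^2\le\kappa_2\|D\|_F+9\delta^2 .\tag{2.6}$$
Taking $d'=d$ in (2.5), we obtain
$$\|\varphi^+-\varphi^\perp\|_*\le\|d+D^\top\varphi^\perp\|_*+7\delta^2 .\tag{2.7}$$

Under (G), $\|d+D^\top\varphi^\perp\|_*^2\le\|d\|^2+\frac12\|D\|_F^2$, because $\varphi^\perp$ has mean zero. By (2.2) and (2.7),
$$\big(\|e^+\|^2+\|D^+\|_F^2\big)^{1/2}\le\big(\|e\|^2+\tfrac12\|D\|_F^2\big)^{1/2}+8\delta^2 .$$
Combining this with (2.6) through the triangle inequality in $\mathbb R^2$ gives
$$\Delta(\varphi^+)\le\big(\|e\|^2+\tfrac34\|D\|_F^2\big)^{1/2}+11\delta^2\le\tfrac{\sqrt3}2\delta+11\delta^2\le0.9\,\delta .$$

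Under (U), $\|e\|\le\frac38\delta$. Hence (2.7) and (2.6) give
$$\|D^+\|_F\le\tfrac38\delta+\tfrac12\delta+8\delta^2,\qquad\tfrac83\|e^+\|\le\tfrac8{3\pi}\delta+24\delta^2 .$$
Both right-hand sides are below $0.9\,\delta$. ∎

Small proximity also controls the frame, the iterate, and the residual.

**Lemma 2.4.** *Let $p=(s,t)\in G$ and $\eta=r\sqrt{\lambda/m}$ with $r>0$. If the local mapping $\varphi$ of $(p,\Lambda,\eta,\lambda)$ satisfies $\Delta(\varphi)\le\delta$, then*
$$\|\Lambda\|\le\frac2{\sqrt\lambda},\qquad\|s-u^*\|\le R_0+\sqrt6\,r,\qquad2\operatorname{res}(s)\le\sqrt{3\lambda}\,r+\lambda\|s-u^0\| .$$

*Proof.* Write $\Lambda^{-1}=[U\ \ V]$ in block columns and put $\ell=\|\Lambda\|$. Applying (2.1) to difference quotients of $\varphi$ gives $\|U+V\nabla\varphi(\xi)\|\le\lambda^{-1/2}$ almost everywhere. Taking expectations gives $\|U\|\le\lambda^{-1/2}+\delta\ell$. Since $UU^\top-VV^\top=J$,
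$$\ell^2=\|2UU^\top-J\|\le3(\lambda^{-1/2}+\delta\ell)^2,$$
which implies the first bound.

Because $\Lambda$ preserves $q$, Lemma 2.2(c) says that $q(p'-p)\ge-3m\eta^2$ for all $p'\in G_\lambda$. That is,
$$\|\phi_\lambda(s')-t\|^2\le\|s'-s\|^2+3\lambda r^2\qquad\text{for all }s'.\tag{2.8}$$
Let $t_\lambda$ be the fixed point of the contraction $\phi_\lambda\circ\psi$, and put $s_\lambda=\psi(t_\lambda)$ and $t^*=\phi(u^*)$. Then $\|t_\lambda-t^*\|\le\lambda R_0+(1-\lambda)\|t_\lambda-t^*\|$, so $\|s_\lambda-u^*\|\le\|t_\lambda-t^*\|\le R_0$.

Let $\alpha=\|s-s_\lambda\|$ and apply (2.8) at $s'=(s+s_\lambda)/2$. We get
$$\alpha\le\|t-t_\lambda\|\le\|t-\phi_\lambda(s')\|+\|\phi_\lambda(s')-\phi_\lambda(s_\lambda)\|\le\sqrt{\alpha^2/4+3\lambda r^2}+(1-\lambda)\alpha/2 .$$
Thus $(2\lambda+\lambda^2)\alpha^2/4\le3\lambda r^2$, and $\alpha\le\sqrt6\,r$. This proves the second bound.

Finally, $s=\psi(t)$ gives
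$$2\operatorname{res}(s)\le\|t-\phi(s)\|\le\|t-\phi_\lambda(s)\|+\lambda\|\phi(s)-\phi(u^0)\|.$$
The third bound follows from (2.8) with $s'=s$. ∎

### 2.3. An accelerated splitting method

The method alternates a centering step with a small change of the anchor weight $\lambda$ or of a distance estimate $r$.

> **Algorithm 1.** An accelerated splitting method for $0\in\mathcal A_1a+\mathcal A_2a$.
>
> **Input.** Choose $u^0$. If $\operatorname{res}(u^0)=0$, return $\hat u^k=u^0$ for all $k$. Otherwise set $\gamma=\delta^2/(2\sqrt m)$, $\hat u^0=u^0$, $p^0=(s^0,t^0)=(\psi(t^0),t^0)$, $\Lambda_0=I$, $\lambda_0=1$, and $r_0=\operatorname{res}(u^0)/2$. For $k=0,1,\dots$, let $\eta_k=r_k\sqrt{\lambda_k/m}$, and let $\varphi_k$ be the local mapping of $(p^k,\Lambda_k,\eta_k,\lambda_k)$.
>
> **Step 1.** Compute $\hat e$ and $\hat D$ satisfying (2.4) for $\varphi_k$.
>
> **Step 2.** Set $\Lambda_{k+1}=H(\hat D)\Lambda_k$.
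>
> **Step 3.** Find $p^{k+1}=(s^{k+1},t^{k+1})\in G$ with $(\Lambda_{k+1}(p^{k+1}-p^k))_2=\eta_k\hat e$.
>
> **Step 4.** If $\|s^{k+1}-u^0\|>5r_k$, set $r_{k+1}=(1+\gamma)r_k$ and $\lambda_{k+1}=\lambda_k$. Otherwise set $r_{k+1}=r_k$ and $\lambda_{k+1}=(1+\gamma)^{-2}\lambda_k$.
>
> **Step 5.** Set $u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}\psi(\phi(u^k))$. Let $\hat u^{k+1}$ minimize $\operatorname{res}$ over $\{u^0,u^{k+1},s^{k+1}\}$.

Steps 1–4 produce the geometric rate. The Halpern candidate in Step 5 only serves to retain the known bound for small $k$.

**Theorem 2.5.** *Under either rule, Algorithm 1 satisfies, for all $k\ge0$,*
$$\Delta(\varphi_k)\le\delta,\qquad\|\hat u^k-u^*\|\le3R_0,\qquad\operatorname{res}(\hat u^k)\le R_0\theta_k,$$
*with $\theta_k$ given by (1.5).*

*Proof.* We show by induction that $\Delta(\varphi_k)\le\delta$ and $r_k\le0.8R_0$. Both hold at $k=0$, where $\varphi_0=0$. Assume them at $k$. By Proposition 2.3, the local mapping $\varphi^+$ of $(p^{k+1},\Lambda_{k+1},\eta_k,\lambda_k)$ has $\Delta(\varphi^+)\le0.9\,\delta$, so Lemma 2.4 applies to it. If Step 4 increases $r$, then $5r_k<2R_0+\sqrt6\,r_k$. Hence $r_k<0.785R_0$ and $r_{k+1}\le0.8R_0$.

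To follow the effect of Step 4 on the local mapping, note that if $(\xi,v)+g$ lies on the graph of a nonexpansive mapping $\chi$, then
$$\|\chi(\xi)-v\|\le\sqrt2\,\|g\| .\tag{2.9}$$

First replace $\lambda_k$ by $\lambda_{k+1}$, keeping $\eta_k$, and call the new local mapping $\chi$. There is a change only if $\|s^{k+1}-u^0\|\le5r_k$. In that case, let $s(\xi)$ be the first component of the point
$$p^{k+1}+\eta_k\Lambda_{k+1}^{-1}(\xi,\varphi^+(\xi))\in G_{\lambda_k}.$$
Lemmas 2.2(c) and 2.4 give $\|s(\xi)-u^0\|_*\le5r_k+2\sqrt5\,r_k\le10r_k$. The point of $G_{\lambda_{k+1}}$ with the same first component differs from this point by
$$\big(0,\ (\lambda_k-\lambda_{k+1})(\phi(s(\xi))-\phi(u^0))\big),$$
whose norm is at most $2\gamma\lambda_k\|s(\xi)-u^0\|$. By (2.9),
$$\|\chi-\varphi^+\|_*\le\sqrt2\,\frac{\|\Lambda_{k+1}\|}{\eta_k}\,20\gamma\lambda_kr_k\le57\gamma\sqrt m .$$
In particular, $\Delta(\chi)\le\delta$ by (2.3).

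Next replace $\eta_k$ by $\eta_{k+1}$. This multiplies $\operatorname{gph}\chi$ by $(1+\gamma)^{\pm1}$. By (2.9) and Lemma 2.2(c),
$$\|\varphi_{k+1}-\chi\|_*\le\gamma\sqrt{10m}\le4\gamma\sqrt m .$$
Thus $\Delta(\varphi_{k+1})\le0.9\,\delta+183\gamma\sqrt m\le\delta$, which completes the induction.

Lemma 2.4 now gives $\|s^k-u^*\|\le(1+0.8\sqrt6)R_0\le3R_0$ and
$$\operatorname{res}(s^k)\le\tfrac12(0.8\sqrt3+4)R_0\sqrt{\lambda_k}\le3R_0\sqrt{\lambda_k}.$$
Each branch of Step 4 multiplies $r_k/\sqrt{\lambda_k}$ by $1+\gamma$, so $\sqrt{\lambda_k}=(r_k/r_0)(1+\gamma)^{-k}$. Since $r_0=\operatorname{res}(u^0)/2$,
$$\operatorname{res}(u^0)\operatorname{res}(s^k)\le4.8\,R_0^2(1+\gamma)^{-k}.$$
Consequently, $\operatorname{res}(\hat u^k)\le3R_0(1+\gamma)^{-k/2}\le3R_0\exp(-c_0k/\sqrt m)$.

Finally, $\|u^k-u^*\|\le R_0$ by induction. Lieder's bound for the Halpern iteration of a nonexpansive mapping [7, Theorem 2.1] gives $\|u^k-\psi(\phi(u^k))\|\le2R_0/(k+1)$. The remaining claims follow from the choice of $\hat u^k$. ∎

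It remains to implement Step 1.

**Proposition 2.6.**

*(a) Under (G), let $\beta\in(0,1)$. Using $O(m^2\log((k+2)/\beta))$ parallel evaluations of $\varphi_k$ at iteration $k$, one can ensure that (2.4) holds at all iterations with probability at least $1-\beta$.*

*(b) Under (U), let $\mathcal A_2=\partial F$ with $F(a)=\sum_ig_i(a_i)$, where each $g_i$ is proper, closed, and convex. Let $b^\pm\in\partial F(a^\pm)$ be the pairs found in Lemma 2.1 when a local mapping $\varphi$ is evaluated at $\pm\mathbf 1$. Then $D(\varphi)_{ii}=\frac12(\varphi_i(1)-\varphi_i(-1))$ and*
$$e(\varphi)_i=\frac{\varphi_i(1)+\varphi_i(-1)}2-\frac{1-\lambda}{\eta^2}\Big[g_i(a_i^+)-g_i(a_i^-)-\frac{b_i^++b_i^-}2(a_i^+-a_i^-)\Big].$$

*Proof.* (a) Suppose that (2.4) held at the earlier iterations, so that $\Delta(\varphi_k)\le\delta$. The random matrix $X=\varphi_k(\xi)(1,\xi^\top)$ has mean $(e(\varphi_k),D(\varphi_k))$. By Lemma 2.2(c),
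$$\mathbb E\|X\|_F^2\le\mathbb E\big[(\|\xi\|^2+3m)(1+\|\xi\|^2)\big]\le10m^2 .$$
By Chebyshev's inequality, an average of $\lceil360m^2/\delta^4\rceil$ independent copies is within $\delta^2/3$ of the mean with probability at least $3/4$.

We now use the median-of-means device of [11]. Form $M=\lceil8\log((k+1)(k+2)/\beta)\rceil$ independent averages. Return one that is within $2\delta^2/3$ of more than half of them, or any one if none qualifies. By Hoeffding's inequality, more than half are within $\delta^2/3$ of the mean, except with probability $e^{-M/8}\le\beta/((k+1)(k+2))$. In that case a qualifying average exists, and each qualifying average is within $\delta^2$ of the mean. The failure probabilities sum to at most $\beta$.

(b) As $\xi_i$ runs from $-1$ to $1$, the pair $(a_i,b_i)$ traces a Lipschitz arc in $\operatorname{gph}\partial g_i$, along which $\int b_i\,da_i=g_i(a_i^+)-g_i(a_i^-)$. The bracket is therefore $\oint b_i\,da_i$ over this arc closed by its chord.

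The mapping $(a_i,b_i)\mapsto(\xi_i,\varphi_i(\xi_i))$ is affine with determinant $-2(1-\lambda)/\eta^2$, since each $H(\hat D)$ acts on the $i$-th coordinate plane with determinant one. The closed integral is multiplied by this determinant. Over the image curve it equals $2e(\varphi)_i-\varphi_i(1)-\varphi_i(-1)$, which proves the formula. ∎

## 3. Acceleration of the pADMM

We first write the sweep (1.2) in the form of Section 2 and check that the resolvents used by Algorithm 1 are convex minimization problems. We then derive the complexity bounds.

### 3.1. The pADMM as a splitting method

We use the two assumptions of [16]. The second is stated there as a positive definiteness condition, which implies the form below.

**Assumption 1.** Problem (1.1) has a KKT point.

**Assumption 2.** For $i=1,2$, the function $f_i+\|B_i\cdot\|^2+\|\cdot\|_{\mathcal T_i}^2$ is strongly convex.

Identify $\mathbb U=\mathbb X\times\operatorname{Range}\mathcal T_1\times\operatorname{Range}\mathcal T_2$ with $\mathbb R^m$. The operator $\mathcal C^*$ maps onto $\mathbb U$. For $y'\in\operatorname{Range}\mathcal T_2$ and $z'\in\operatorname{Range}\mathcal T_1$, put
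$$E_1(y,y')=(\sqrt\sigma B_1y,\ \sqrt{\mathcal T_1}\,y,\ y'),\qquad E_2(z,z')=(\sqrt\sigma(c-B_2z),\ z',\ \sqrt{\mathcal T_2}\,z),$$
and define
$$F_1(a)=\inf\{f_1(y)\mid E_1(y,y')=a\},\qquad F_2(a)=\inf\{f_2(z)\mid E_2(z,z')=a\}.$$
By Assumption 2, $f_i+\|E_i\|^2$ has compact level sets. Hence these infima are attained when finite, and each $F_i$ is proper, closed, and convex.

For a symmetric $\Sigma\succ0$, the point $(\Sigma+\partial F_i)^{-1}(\Sigma v)$ is the image under $E_i$ of the unique solution of, respectively,
$$\min_{y,y'}\ f_1(y)+\tfrac12\|E_1(y,y')-v\|_\Sigma^2,\qquad\min_{z,z'}\ f_2(z)+\tfrac12\|E_2(z,z')-v\|_\Sigma^2 .\tag{3.1}$$
We call these the $y$-subproblem and the $z$-subproblem. If $\mathcal T_1=0$ and $\mathcal T_2=0$, they are the usual ADMM subproblems with matrix penalty $\sigma\Sigma$. From now on, $\mathcal A_i=\partial F_i$.

**Proposition 3.1.** *Under Assumption 2, the following statements hold.*

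*(a) If $u=\mathcal C^*w$, then $\mathcal C^*\widehat{\mathcal T}w=\frac12(u+\psi(\phi(u)))$. In particular, $\|w-\widehat{\mathcal T}w\|_{\mathcal M}=\operatorname{res}(u)$.*

*(b) Let $\Lambda$ be a product of frames $H(\hat D)$ with symmetric $\hat D$. Then the matrices $\Sigma$ in Lemma 2.1 are symmetric, and so is $D(\varphi)$ for every local mapping $\varphi$ with frame $\Lambda$.*

*Proof.* (a) This is the familiar relation between ADMM and Douglas–Rachford splitting. Completing the square in (1.2) gives
$$a:=\operatorname{Prox}_{F_2}(u)=\big(\sqrt\sigma(c-B_2\bar z),\sqrt{\mathcal T_1}\,y,\sqrt{\mathcal T_2}\,\bar z\big),\qquad u-a=\big(\bar x/\sqrt\sigma,\,0,\,\sqrt{\mathcal T_2}(z-\bar z)\big),$$
and
$$a':=\operatorname{Prox}_{F_1}(2a-u)=\big(\sqrt\sigma B_1\bar y,\sqrt{\mathcal T_1}\,\bar y,\sqrt{\mathcal T_2}(2\bar z-z)\big).$$
Thus $\frac12(u+\psi(\phi(u)))=u-a+a'=\mathcal C^*\widehat{\mathcal T}w$.

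(b) Use the coordinates $(a,b)=\frac12(s+t,s-t)$. For symmetric $\hat D$, the frame $H(\hat D)$ acts as $(a,b)\mapsto(Ka,K^{-1}b)$, with the symmetric matrix $K=(I+\hat D^2)^{1/2}-\hat D$. Hence $\Lambda$ acts as $(a,b)\mapsto(La,L^{-\top}b)$ for some invertible $L$. It follows that
$$\Lambda_{11}^{-1}\Lambda_{12}=\Lambda_{22}^{-1}\Lambda_{21}=(L^\top L+I)^{-1}(L^\top L-I),$$
so $Q$ and $\Sigma$ are symmetric.

Next, $\frac12(I+\phi_\lambda)$ is a convex combination of the proximal mappings of $F_2$ and $\frac12\|\cdot-t^0\|^2$. A convex combination of proximal mappings is a proximal mapping [9]. Thus, in the coordinates $(a,b)$, the set $G_\lambda$ is the subdifferential graph of a proper closed convex function. This property is preserved by translations, positive scalings, and $(a,b)\mapsto(La,L^{-\top}b)$. Hence $\frac12(I+\varphi)$ is a proximal mapping. Therefore $\varphi$ is a gradient, and $D(\varphi)$ is symmetric. ∎

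### 3.2. An accelerated pADMM

We say that the second block is *separable* if $\mathbb Z=\mathbb X=\mathbb R^n$, $B_2=-I$, $\mathcal T_2=0$, and $f_2(z)=\sum_if_{2,i}(z_i)$. Then $F_2$ is a sum of functions of single coordinates. This case covers every problem $\min_y f_1(y)+\sum_if_{2,i}((B_1y-c)_i)$, with no further condition on $f_1$ or $B_1$.

> **Algorithm 2.** An accelerated pADMM for problem (1.1).
>
> **Input.** Choose $w^0$, $\sigma$, $\mathcal T_1$, $\mathcal T_2$, and $\beta\in(0,1)$. Initialize Algorithm 1 with $\mathcal A_i=\partial F_i$ and $u^0=\mathcal C^*w^0$. Use rule (U) if the second block is separable, and rule (G) otherwise. For $k=0,1,\dots$:
>
> **Step 1.** Take any $w^k$ with $\mathcal C^*w^k=\hat u^k$, and output $\bar w^k=\widehat{\mathcal T}w^k$.
>
> **Step 2.** Compute $\hat e,\hat D$ as in Proposition 2.6, and replace $\hat D$ by its symmetric part.
>
> **Step 3.** Perform Steps 2–5 of Algorithm 1.

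By Proposition 3.1(b), symmetrization does not increase the error in (2.4), and every resolvent is a subproblem (3.1). An iteration consists of one batch of $z$-subproblems with a common penalty, one $y$-subproblem, and two ordinary sweeps, at $u^{k+1}$ and $s^{k+1}$. The output is always one of the sweeps already computed. In the separable case, the batch has size two and the penalties are diagonal. The values of the $f_{2,i}$ at the two solutions are also used.

We can now state the main result.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold. Let $w^*$ be any KKT point and $R_0=\|w^0-w^*\|_{\mathcal M}$, and let*
$$\theta_k=\min\Big\{\frac1{k+1},\ 3\exp\Big(-\frac{c_0k}{\sqrt m}\Big)\Big\}.$$

*(a) With probability at least $1-\beta$, the outputs of Algorithm 2 satisfy (1.3) and (1.4) for all $k\ge0$. Iteration $k$ solves three $y$-subproblems and $O(m^2\log((k+2)/\beta))$ $z$-subproblems, in four parallel rounds.*

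*(b) If the second block is separable, then Algorithm 2 is deterministic, and (1.3) and (1.4) hold for all $k\ge0$. Each iteration solves three $y$-subproblems and four $z$-subproblems, all with diagonal penalties.*

*Proof.* The counts were given above. Since $\widehat{\mathcal T}w^*=w^*$, the point $u^*=\mathcal C^*w^*$ is a fixed point of $\psi\circ\phi$, and $\|u^0-u^*\|=R_0$. By Proposition 2.6, condition (2.4) holds at all iterations, with probability at least $1-\beta$ in case (a) and always in case (b). Theorem 2.5 and Proposition 3.1(a) then give
$$\|w^k-\bar w^k\|_{\mathcal M}\le R_0\theta_k,\qquad\|\bar w^k-w^*\|_{\mathcal M}\le\|\hat u^k-u^*\|\le3R_0 .\tag{3.2}$$

The passage from (3.2) to the stated bounds follows [16]. Put $g=(g_y,g_z,g_x)=\mathcal M(w^k-\bar w^k)$. The optimality conditions of (1.2) read
$$g_y-B_1^*\bar x^k\in\partial f_1(\bar y^k),\qquad g_z-B_2^*\bar x^k\in\partial f_2(\bar z^k),\qquad g_x=c-B_1\bar y^k-B_2\bar z^k .$$
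Since proximal mappings are nonexpansive,
$$\|\mathcal R(\bar w^k)\|\le\|g\|\le\|\mathcal C\|R_0\theta_k .$$
The constant in (1.3) is an upper bound for $\|\mathcal C\|$, so (1.3) holds.

The subgradient inequalities at $w^*$ and at $\bar w^k$ give
$$\langle x^*,g_x\rangle\le h(\bar y^k,\bar z^k)\le\langle g,\bar w^k-w^*\rangle+\langle x^*,g_x\rangle .$$
The vector $\sqrt\sigma g_x$ is the first block of $\mathcal C^*(w^k-\bar w^k)$, so $\|g_x\|\le R_0\theta_k/\sqrt\sigma$. Also, $\langle g,\bar w^k-w^*\rangle\le3R_0^2\theta_k$ by (3.2). This proves (1.4). ∎

**Remark 3.3.** The bounds of Theorem 3.2 are never larger than the $O(1/k)$ bounds of [16], and they replace the $o(1/k)$ rate by an explicit geometric one. The number of iterations needed for $\theta_k\le\varepsilon$ is $O(\min\{1/\varepsilon,\sqrt m\log(3/\varepsilon)\})$. The theorem does not give a rate for the distance to the solution set.

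## 4. A lower complexity bound

In this section, we show that the dependence on $m$ is nearly optimal. It suffices to consider
$$\min\{\iota_{K_1}(y)+\iota_{K_2}(z)\mid y-z=0\},\tag{4.1}$$
where $\iota_{K_i}$ is the indicator function of a compact convex set $K_i\subset\mathbb R^m$. We take $\sigma=1$, $\mathcal T_1=\mathcal T_2=0$, and $w^0=0$.

A *query* consists of $i\in\{1,2\}$, a vector $v$, and a symmetric $\Sigma\succ0$. Its answer is the solution of (3.1), namely the unique $a\in K_i$ for which $\nu=\Sigma(v-a)$ is normal to $K_i$ at $a$. A *$(k,N)$-method* makes $k$ adaptive rounds of at most $N$ queries each, and then outputs an arbitrary point $w$.

**Theorem 4.1.** *Let $\tau\ge2$ and consider a $(k,N)$-method. Suppose that one of the following holds:*

*(a) $k\le m/4$ and $16\tau^2\log(4Nm^2)\le m$, and the method may be randomized;*

*(b) $2(N+1)k+1\le m$, and the method is deterministic.*

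*Then some instance of (4.1) has a KKT point $w^*$ with $R_0>0$ such that*
$$\|\mathcal R(w)\|\ge\frac{R_0}{17\tau}\Big(1-\frac1\tau\Big)^{4k+2}.$$
*In case (a), this holds with probability at least $1/4$.*

*Proof.* Put $n=2k+1$, $\mu=1-1/\tau$, and $\epsilon=1/(2\tau)$. Let $v_1,\dots,v_n$ be orthonormal vectors, chosen below, and let $\Pi_j$ be the projection onto $\{v_1,\dots,v_j\}^\perp$. Define
$$p_j=\sum_{l=1}^j\mu^lv_l,\qquad\varrho_j=\epsilon\sum_{l=j+1}^n\mu^l\le\tfrac12\mu^{j+1}.$$
For $1\le j\le t\le n$, let
$$S_j^t=\{p_j+b\mid b=\Pi_jb,\ \|b\|\le\varrho_j,\ |\langle b,v_l\rangle|\le\epsilon\varrho_j\text{ for }j<l\le t\}.$$
Let $K_i$ be the convex hull of $p_n$ and the sets $S_j^n$ with $j\equiv i\pmod 2$. Then $w^*=(p_n,p_n,0)$ is a KKT point, and $R_0=\|p_n\|\le\sqrt\tau$.

For $t<n$, let $K^t$ be the convex hull of the sets $S_j^t$ with $j\le t$ and $j\equiv t\pmod 2$. It depends only on $v_1,\dots,v_t$. Call a vector $a$ *$t$-generic* if $|\langle a,v_l\rangle|\le\epsilon\|\Pi_ta\|$ for all $l>t$.

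*Step 1: generic answers for $K^t$ are true answers.* Let $t\equiv i\pmod 2$. Suppose that $\nu$ is normal to $K^t$ at $a\in K^t$, and that both vectors are $t$-generic. We claim that $a\in K_i$ and that $\nu$ is normal to $K_i$ at $a$.

Write $a=\sum_j\alpha_j(p_j+b_j)$ as a convex combination of points of the sets $S_j^t$. Let $Z=\sum_j\alpha_j\|\Pi_tb_j\|$, so that $Z\ge\|\Pi_ta\|$. If $Z>0$, replace each component $\Pi_tb_j$ by $(\|\Pi_tb_j\|/Z)\,\Pi_ta$. This preserves $a$ and does not increase $\|b_j\|$. Each $b_j$ is now $t$-generic, so $p_j+b_j\in S_j^n$. Hence $a\in K_i$.

For $j\le t$, we have $S_j^n\subset S_j^t$. For $j>t$ and $a'\in S_j^n$, including $a'=p_n$, genericity of $\nu$ gives
$$\langle\nu,a'\rangle\le\langle\nu,p_t\rangle+\|\Pi_t\nu\|\Big(\epsilon\sum_{l=t+1}^j\mu^l+\varrho_j\Big)=\langle\nu,p_t\rangle+\varrho_t\|\Pi_t\nu\|=\max_{S_t^t}\langle\nu,\cdot\rangle\le\langle\nu,a\rangle .$$
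This proves the claim.

*Step 2: choice of the directions.* Simulate the method, answering a query to $K_i$ in round $j$ with the set $K^t$, where $t=2j-2+i$. The resulting pair $(a,\nu)$ depends only on $v_1,\dots,v_t$ and the random choices of the method. The simulated output $w=(y,z,x)$ does not use $v_n$. By Step 1, the simulation is the true run whenever each pair is $t$-generic for its level $t$.

In case (a), choose the orthonormal system uniformly at random. Given $v_1,\dots,v_t$, each later $v_l$ is uniform on the unit sphere of a space of dimension at least $m/2$. By the spherical cap bound [1, Lemma 2.2], each genericity inequality fails with probability at most $2e^{-m\epsilon^2/4}$. The total failure probability is at most
$$4Nkn\,e^{-m\epsilon^2/4}\le Nm^2e^{-m/(16\tau^2)}\le\tfrac14 .$$
By symmetry, $\langle v_n,y\rangle\le0$ with probability at least $\frac12$. Hence, for some fixed system, with probability at least $\frac14$ the simulation is the true run and $\langle v_n,y\rangle\le0$.

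In case (b), choose $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to all pairs $(a,\nu)$ of level at most $t$. This is possible because $m\ge2Nk+n$. Choose the sign of $v_n$ so that $\langle v_n,y\rangle\le0$. The same conclusion then holds with certainty.

*Step 3: the residual.* Define
$$g=\sum_{l<n}(-\mu)^lv_l+\frac{(-\mu)^n}{1+\mu^2}v_n .$$
Then $\|g\|\le\sqrt\tau$, and $\langle g,p_n-p_j\rangle=(-\mu^2)^{j+1}/(1+\mu^2)$ for $j<n$. For $a=p_j+b\in S_j^n$ with $j<n$, we have
$$|\langle g,b\rangle|\le\varrho_j^2\le\tfrac14\mu^{2j+2},\qquad|\langle v_n,p_n-a\rangle|\le2\mu^{j+1}.$$
Thus $(-1)^{j+1}\langle g,p_n-a\rangle\ge\frac14\mu^{2j+2}$. Passing to convex hulls gives
$$(-1)^{i+1}\langle g,p_n-a\rangle\ge\tfrac18\mu^n|\langle v_n,p_n-a\rangle|\qquad\text{for all }a\in K_i .\tag{4.2}$$

Let $\varepsilon=\|\mathcal R(w)\|$. The two projections in $\mathcal R(w)$ are points $y'\in K_1$ and $z'\in K_2$ with $\|y-y'\|\le\varepsilon$ and $\|y'-z'\|\le2\varepsilon$. Using $\langle v_n,y\rangle\le0$ and (4.2) for both sets, we obtain
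$$\mu^n-\varepsilon\le\langle v_n,p_n-y'\rangle\le8\mu^{-n}\langle g,z'-y'\rangle\le16\mu^{-n}\sqrt\tau\,\varepsilon .$$
Therefore $\varepsilon\ge\mu^{2n}/(17\sqrt\tau)\ge R_0\mu^{2n}/(17\tau)$. ∎

**Remark 4.2.** Let $N$ be polynomial in $m$. With $\tau=k+1$, case (a) shows that the order $R_0/k$ cannot be improved for $k$ up to a constant multiple of $\sqrt{m/\log m}$. With the largest admissible $\tau$, it gives the lower bound
$$\Omega(R_0/\sqrt m)\exp\big(-O(k\sqrt{\log m}/\sqrt m)\big),\qquad k\le m/4 .$$
In this range, the exponent in Theorem 3.2(a) is optimal up to a factor $O(\sqrt{\log m})$. Case (b) with $\tau=k+1$ shows that the conclusion of Theorem 3.2(b) cannot hold for all problems (1.1), even with full matrix penalties.

## 5. Conclusion

We have shown that a pADMM with a matrix penalty, updated from a smoothed reflection mapping, reduces the KKT residual and the objective gap at the rate $\exp(-c_0k/\sqrt m)$. The assumptions are those under which the $O(1/k)$ and $o(1/k)$ rates were known. For general problems and polynomial batches, the dependence on $m$ is nearly optimal.

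Three questions remain open. The first is how far the batch size can be reduced in the general case. The second is whether $\sqrt m$ can be improved in the separable case, which Theorem 4.1 does not cover. The third is whether adaptive long steps can turn the method into a practical algorithm.
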